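# A 225/226 inapproximability bound for metric Max TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, unless NP = RP, no randomized polynomial algorithm for the metric version of undirected Max TSP has expected performance guarantee $\frac{225}{226}$. Earlier reductions give only about $\frac{1053}{1054}$. Under the same assumption we obtain the bound $\frac{117}{118}$ for the directed metric case, and the bound $\frac{114}{113}$ for Min TSP with distances one and two.

**Keywords:** Hardness of approximation, maximum traveling salesman problem.

## 1 Introduction

An instance of Max TSP is a complete graph on $n$ vertices with nonnegative edge weights $w$. The goal is to find a Hamiltonian circuit (a *tour*) of the largest possible weight, which we denote by $opt$. The instance is *metric* if $w$ obeys the triangle inequality. In $(1,2)$-TSP every weight is 1 or 2 and a lightest tour is sought. Each of these problems also has a directed version.

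Hassin and Rubinstein [5] gave a randomized algorithm for metric Max TSP whose expected guarantee tends to $\frac78$, and Kowalik and Mucha [12] attained $\frac78$ deterministically. Guarantees of $\frac45$ for general weights and $\frac{35}{44}$ for the directed metric case appear in [3] and [13]. As noted in [5], some constant smaller than 1 limits all improvements of the $\frac78$ bound. The explicit constants that we know of come from reductions to $(1,2)$-TSP, by exchanging the two weights. Engebretsen and Karpinski [4] showed that $(1,2)$-TSP is hard to approximate within any factor below $\frac{741}{740}$. This was raised to $\frac{535}{534}$ by Karpinski and Schmied [8], and recently to $\frac{2639}{2634}$ by Liu, Spalding-Jamieson and Zheng [14].

This paper widens the inapproximability gap by a factor of more than 4.6 in the undirected case and more than 3 in the directed case:

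| Problem | From earlier reductions | Here, assuming NP ≠ RP |
|---|---|---|
| Metric Max TSP | $1-1/1053.6$ [14] | $1-1/226$ |
| Max TSP | $1-1/526.8$ [14] | $1-1/113$ |
| $(1,2)$-TSP | $1+1/526.8$ [14] | $1+1/113$ |
| Directed metric Max TSP | $1-1/412$ [8] | $1-1/118$ |
| Directed Max TSP | $1-1/204$ [9] | $1-1/57$ |
| Directed $(1,2)$-TSP | $1+1/206$ [8] | $1+1/66$ |

For comparison, the bounds of [15] and [7] for Min TSP with *arbitrary* metric weights are $\frac{111}{110}$ in the undirected case and $\frac{75}{74}$ in the directed case. The earlier reductions are deterministic, so against deterministic algorithms they need only P ≠ NP. Ours is randomized and needs NP ≠ RP. Any bound against randomized algorithms, such as that of [5], requires this assumption.

Like its predecessors, our reduction starts from Håstad's linear equations [6] and uses the eight-vertex diamond of Papadimitriou and Steiglitz [16]. In [4, 8, 14] the copies of a variable are kept consistent by an amplifier in the style of Berman and Karpinski [1]. We use no amplifier. The copies are placed on a ring in random order, each copy is one diamond, and the equations cost no further vertices. A tour can then profit from inconsistent copies, and we limit this profit by a first moment argument. Splitting variables into copies at random is an idea of Trevisan [17]. Counting only locally optimal assignments is a device from the study of random formulas [10]. We first describe the two classical ingredients and then combine them.

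A *path cover* of a graph or digraph $H$ is a collection of vertex-disjoint (directed) paths that contains every vertex. A single vertex counts as a path. Let $\pi(H)$ be the smallest number of paths in a path cover. Let $\kappa(H)$ be the smallest number of non-edges of $H$ used by a tour on its vertex set. A path cover can be completed to a tour, and a tour can be cut at its non-edges, so

$$\pi(H)-1\le\kappa(H)\le\pi(H). \tag{1}$$

## 2 Håstad's equations

Let $I$ be a system of $m$ equations modulo 2. Each equation $e$ has the form $x+y+z=b_e$ with three distinct variables, and every variable occurs in some equation. Given $\eta>0$, call $I$ a *yes-instance* if some assignment violates at most $\eta m$ equations. Call it a *no-instance* if every assignment violates at least $(\frac12-\eta)m$ equations. Håstad [6, Theorem 5.4] proved that distinguishing these cases is NP-hard for every fixed $0<\eta<\frac14$. We fix $\eta=10^{-5}$.

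For a function $\xi$ from the variables to $[-1,1]$ and an equation $e$ on $x,y,z$, write $\xi(e)=\xi(x)\xi(y)\xi(z)$. In a no-instance,

$$\Bigl|\sum_e(-1)^{b_e}\xi(e)\Bigr|\le 2\eta m. \tag{2}$$

Indeed, the sum is multilinear in $\xi$, so it attains its maximum at a function with values $\pm1$. Such a function encodes an assignment, and the sum is then the number of satisfied equations minus the number of violated ones. This gives the upper bound. Replacing $\xi$ by $-\xi$ gives the lower bound.

The equation $x+y+z=b$ can be written in four ways as

$$(x+a_1)+(y+a_2)+(z+a_3)=0,\qquad a_1+a_2+a_3=b.$$

We call these four forms its *triples*. An occurrence $x+a$ is *positive* if $a=0$ and *negative* if $a=1$. In the four triples, each of $x,y,z$ has two positive and two negative occurrences.

## 3 The diamond of Papadimitriou and Steiglitz

A *diamond* consists of the cycle $(r,p_1,u,q_1,s,p_2,v,q_2)$ and the chord $uv$. The vertices $p_1,p_2$ are its *positive ports* and $q_1,q_2$ are its *negative ports*. When a diamond is part of a larger graph, only its ports have further edges. We call these edges *external*.

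A diamond will represent a binary variable. A positive port takes the value of the variable, and a negative port takes the opposite value. For either value of the variable, the two ports of value 1 are the ends of a Hamiltonian path of the diamond:

$$(p_1,r,q_2,v,u,q_1,s,p_2)\qquad\text{or}\qquad(q_1,s,p_2,v,u,p_1,r,q_2). \tag{3}$$

We need a converse that applies to every path cover $F$ of the larger graph. The *deficiency* of a vertex is 2 minus its degree in $F$. Given a value for the diamond, a port is *wrong* if its number of external edges in $F$ differs modulo 2 from its value.

**Lemma 1** *The diamond can be given a value for which the number of wrong ports is at most the total deficiency of its eight vertices.*

**Proof:** Let $d$ be the total deficiency of $r,s,u,v$. Let $z\in\{0,1\}^4$ list the parities of the numbers of non-external edges of $F$ at $p_1,p_2,q_1,q_2$. At a port of deficiency 0, the entry of $z$ is also the parity of the number of external edges. It therefore suffices to show that $z$ is within Hamming distance $d$ of $1100$ or of $0011$.

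The two distances add up to 4, which settles the case $d\ge2$. The degrees inside the diamond have an even sum, so the number of ones in $z$ has the parity of $d$. Hence for $d=1$ both distances are odd, and one of them equals 1.

Suppose that $d=0$. Then $F$ contains both edges at $r$ and both edges at $s$. It contains $uv$, since otherwise it would contain the whole 8-cycle. Each of $u,v$ has exactly one more edge in $F$. The choices $\{up_1,vq_2\}$ and $\{uq_1,vp_2\}$ close a 5-cycle. The other two choices give the paths (3), for which $z=1100$ or $z=0011$. ∎

## 4 A stronger bound

The reduction is given in Figure 1. Here $N$ is a sufficiently large constant, independent of $I$. For a variable $x$ that appears in $d_x$ equations we put $D_x=2Nd_x$. All random bijections are uniform and independent.

```
Reduction
input    A system I as in Section 2.
returns  A system Φ and a graph H.
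begin
Step 1
   Replace each equation by N copies of each of its four triples.
   [Now x has D_x positive and D_x negative occurrences.]
Step 2
   for every variable x, with D = D_x:
      Create new variables x_1,...,x_D, called cells.
      Create equations x_i = x_{i+1}, i = 1,...,D, called links,
         where x_{D+1} is x_1.
      Call link i positive if i is odd and negative if i is even.
      Map the positive occurrences of x to its cells by a random
         bijection. Do the same for the negative occurrences.
      In each occurrence, replace x by the corresponding cell.
   end for
   Φ := the system of all links and triples.
Step 3
   for every cell:
      Create a diamond.
      Give one positive port to the triple holding the cell's
         positive occurrence, and the other to its positive link.
      Distribute the negative ports in the same way.
   end for
   Join the two ports of each link by an edge.
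   Join the three ports of each triple by a triangle.
return Φ and the resulting graph H.
end Reduction
```

Figure 1: The reduction

There are $g=\sum_xD_x=6Nm$ cells and $t=4Nm=\frac23g$ triples, and $H$ has $n=8g$ vertices. Every cell appears in two links and in two distinct triples. An equation of $\Phi$ is satisfied exactly when an even number of its ports have value 1. Let $\mu(\Phi)$ be the smallest number of equations of $\Phi$ violated by an assignment to the cells.

**Theorem 1** *Unless NP = RP, no randomized polynomial algorithm for metric Max TSP always returns a tour of expected weight at least $(\frac{225}{226}-o(1))opt$, even if all weights are 1 or 2. Under the same assumption, the expected guarantees $\frac{112}{113}-o(1)$ for Max TSP with weights 0 and 1, and $\frac{114}{113}+o(1)$ for $(1,2)$-TSP, are unattainable.*

The proof uses three lemmas. The first is the main step.

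**Lemma 2** *If $I$ is a no-instance, then $\mu(\Phi)\ge0.1417g$ with probability at least $0.9$.*

**Proof:** For every $x$, discard the link $x_{D_x}=x_1$. This cannot increase $\mu$, and in this proof $\mu$ refers to the remaining system. Given an assignment, call the cell $x_i$, $i<D_x$, *marked* if $x_i\ne x_{i+1}$. The marks do not depend on the random bijections.

Among the optimal assignments choose one, $\sigma^*$, that minimizes the sum of the indices of the marked cells. We claim that under $\sigma^*$ a marked cell $x_i$ appears in no violated equation other than $x_i=x_{i+1}$. Otherwise at least two of its at most four equations are violated, so flipping $x_i$ does not increase the number of violations. The flip removes the mark at $x_i$ and can create a mark only at $x_{i-1}$, contrary to the choice of $\sigma^*$.

Thus $\sigma^*$ is *sparse*, by which we mean that no two consecutive cells are marked. Moreover, no triple violated by $\sigma^*$ contains a marked cell.

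Put $\lambda=\frac18$. Given an assignment $\sigma$, let the *score* of a triple be 1 if it is satisfied, $\lambda$ if it is violated and has no marked cell, and 0 otherwise. Let $S(\sigma)$ be the product of all the scores and let $k(\sigma)$ be the number of marked cells. Define

$$Z=\sum_{\sigma\text{ sparse}}\lambda^{k(\sigma)}S(\sigma).$$

The term of $\sigma^*$ shows that

$$Z\ge\lambda^{\mu}. \tag{4}$$

We now fix $\sigma$ and estimate $E[S(\sigma)]$. A cell has one of four *types*, according to its value and to whether it is marked. The scores depend only on the types received by the occurrences.

Consider the *independent model*, in which every occurrence of $x$ chooses a cell of $x$ uniformly and independently. Take the $D_x$ occurrences of $x$ of one sign. With probability at least $(D_x+1)^{-4}$ they receive each type exactly as many times as it appears among the cells of $x$. This holds because that vector of counts is a most likely one, out of at most $(D_x+1)^4$ possibilities [2, Section 11.1]. Conditioned on this event, the types are distributed as under a random bijection. Since $S\ge0$,

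$$E[S(\sigma)]\le E_{\rm ind}[S(\sigma)]\prod_x(D_x+1)^8. \tag{5}$$

Let $U_x$ be the set of indices of the unmarked cells of $x$, and put

$$\alpha(x)=\frac1{D_x}\sum_{i=1}^{D_x}(-1)^{\sigma(x_i)},\qquad \beta(x)=\frac1{D_x}\sum_{i\in U_x}(-1)^{\sigma(x_i)},\qquad\gamma(x)=\frac{|U_x|}{D_x}.$$

In the independent model the scores are independent. Each of the $4N$ triples derived from an equation $e$ has expected score

$$\frac{1+(-1)^{b_e}\alpha(e)}2+\lambda\,\frac{\gamma(e)-(-1)^{b_e}\beta(e)}2=\frac{1+\lambda\gamma(e)}2\,(1+\delta_e),$$

where

$$\delta_e=(-1)^{b_e}\,\frac{\alpha(e)-\lambda\beta(e)}{1+\lambda\gamma(e)}.$$

Expand $1/(1+\lambda\gamma(e))$ as a geometric series, and apply (2) to the functions $\alpha\gamma^j$ and $\beta\gamma^j$ for $j\ge0$. This gives

$$\sum_e\delta_e\le\frac{1+\lambda}{1-\lambda}\cdot2\eta m\le3\eta m.$$

Since $0\le1+\delta_e\le\exp(\delta_e)$, we get $\prod_e(1+\delta_e)^{4N}\le\exp(2\eta g)$. Also, by Hölder's inequality,

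$$1+\lambda\gamma(e)\le\prod_{x\in e}\bigl(1+\lambda\gamma(x)^3\bigr)^{1/3}.$$

The variable $x$ has $2D_x$ occurrences, and therefore

$$E_{\rm ind}[S(\sigma)]\le\exp(2\eta g)\prod_x\left(\frac{1+\lambda\gamma(x)^3}2\right)^{2D_x/3}. \tag{6}$$

Next we sum over $\sigma$. The $D$ cells of one variable have $2\binom{D-k}{k}$ sparse assignments with $k=\theta D$ marks. By the entropy bound on binomial coefficients, this number is at most $2\exp(D\psi(\theta))$, where

$$\psi(\theta)=(1-\theta)\ln(1-\theta)-\theta\ln\theta-(1-2\theta)\ln(1-2\theta),\qquad0\le\theta\le\tfrac12.$$

For these assignments $\gamma(x)=1-\theta$. Let $\varphi^*$ be the maximum on $[0,\frac12]$ of

$$\varphi(\theta)=\psi(\theta)+\theta\ln\lambda+\frac23\ln\frac{1+\lambda(1-\theta)^3}2.$$

There are at most $D+1$ values of $k$, so (5) and (6) yield

$$E[Z]\le\exp\bigl((\varphi^*+2\eta)g\bigr)\prod_x2(D_x+1)^9\le\exp\bigl((\varphi^*+4\eta)g\bigr). \tag{7}$$

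The last inequality holds because $D_x\ge2N$ and $N$ is large.

It remains to bound $\varphi^*$. On $(0,\frac12)$ we have

$$\psi''(\theta)=-\frac1{\theta(1-\theta)(1-2\theta)}\le-8.$$

The second derivative of the last term of $\varphi$ is at most $\frac23\cdot6\lambda=\frac12$. Hence $\varphi''\le-7$. At $\theta=0.08$,

$$\varphi(0.08)=0.271804\ldots-0.166355\ldots-0.400174\ldots<-0.294724,$$

$$\varphi'(0.08)=\ln\frac{0.7056}{0.5888}-\frac{0.2116}{1.097336}=-0.0118\ldots$$

It follows that $\varphi^*\le\varphi(0.08)+\varphi'(0.08)^2/14<-0.29471$. By (7), $E[Z]\le\exp(-0.29467g)$.

If $\mu<0.1417g$, then (4) gives $Z>8^{-0.1417g}>\exp(-0.29466g)$. By Markov's inequality this has probability at most $\exp(-10^{-5}g)$, which is below $0.1$ for large $N$. ∎

For yes-instances we need to know that joining paths by random matchings creates few cycles, as in the analysis of [5]. Define a multigraph $K$ whose vertices are the triples. Every link $x_i=x_{i+1}$ contributes one edge. This edge joins the two triples that hold the occurrences of $x_i$ and $x_{i+1}$ with the sign of the link. Every cell has one link of each sign, so $K$ is cubic. It has no loops, since a triple involves three distinct variables of $I$.

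**Lemma 3** *With probability at least $0.9$, every family of vertex-disjoint cycles of $K$ has at most $\eta g$ members. (Two parallel edges count as a cycle.)*

**Proof:** For each variable and each sign, the edges of $K$ pair the corresponding $D_x\ge2N$ occurrences by a uniformly random perfect matching. These matchings are independent.

Put $L=1/\eta$ and $R=3\cdot2^L$. Starting from a fixed triple, reveal the edges of $K$ by breadth-first search to depth $L$. At most $R$ edges are revealed. Each time, the new partner is uniform among at least $2N-2R$ occurrences, and at most $3R$ of these belong to triples already reached. So the triple lies on a cycle of length at most $L$ with probability at most $3R^2/(2N-2R)$. For large $N$ this is below $\eta/20$.

By Markov's inequality, with probability at least $0.9$ at most $\eta t/2$ triples lie on such cycles. There are at most $\eta t$ disjoint longer cycles, and $\frac32\eta t=\eta g$. ∎

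**Lemma 4** *We always have $\pi(H)\ge\mu(\Phi)/2$. If $I$ is a yes-instance and the conclusion of Lemma 3 holds, then $\pi(H)\le2\eta g$.*

**Proof:** A minimum path cover has total deficiency $2\pi(H)$. Give the cells the values provided by Lemma 1, so that at most $2\pi(H)$ ports are wrong. Every external edge joins two ports of the same equation. Hence the numbers of external edges of the cover at the ports of an equation have an even sum, and every violated equation has a wrong port. Each port belongs to only one equation, so $\mu(\Phi)\le2\pi(H)$.

Now take an assignment that violates at most $\eta m$ equations of $I$, and give each cell the value of its variable. All links are satisfied, and at most $\eta t$ triples are violated. In every diamond select the path (3) whose ends have value 1. In every equation with at least two ports of value 1, select one edge between two such ports.

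In the selected subgraph all degrees are 2, except for one port of degree 1 in each violated triple. Thus at most $\eta t/2$ components are paths. A cycle repeatedly traverses a diamond, a link edge, another diamond and a triangle edge. Only one edge of each triangle can be selected, so the cycles correspond to vertex-disjoint cycles of $K$. Deleting an edge from each cycle leaves at most $\eta t/2+\eta g\le2\eta g$ paths. ∎

**Proof of Theorem 1:** We may assume that $g\ge10^5$. By (1) and Lemmas 2–4, with probability at least $0.9$,

$$\kappa(H)\le0.00002g\ \text{ for a yes-instance},\qquad\kappa(H)\ge0.07084g\ \text{ for a no-instance}. \tag{8}$$

Give weight 2 to the edges of $H$ and weight 1 to all other pairs. These weights are metric, and $opt=16g-\kappa(H)$. Suppose that (8) holds and that an algorithm with the stated guarantee exists.

For a no-instance, no tour weighs more than $15.92916g$. For a yes-instance, the expected weight of the algorithm's tour is at least

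$$\left(\tfrac{225}{226}-o(1)\right)15.99998g>15.92918g$$

when $N$ is large. Since no tour weighs more than $16g$, the algorithm exceeds $15.92916g$ with probability bounded away from zero. A constant number of runs therefore distinguishes the two kinds of instances with error probability below $\frac13$. Thus NP ⊆ BPP, which implies NP = RP [11].

With weights 1 on $H$ and 0 elsewhere, the maximum tour weight is $8g-\kappa(H)$. With weights 1 on $H$ and 2 elsewhere, the minimum tour weight is $8g+\kappa(H)$. The same argument applies to both, because

$$\tfrac{112}{113}\cdot7.99998>7.92916\qquad\text{and}\qquad\tfrac{114}{113}\cdot8.00002<8.07084.$$

∎

## 5 The directed case

We keep the system $\Phi$ and change only Step 3 of the reduction.

**Theorem 2** *Unless NP = RP, no randomized polynomial algorithm has expected guarantee $\frac{117}{118}-o(1)$ for directed metric Max TSP with weights 1 and 2, or $\frac{56}{57}-o(1)$ for directed Max TSP with weights 0 and 1, or $\frac{67}{66}+o(1)$ for directed $(1,2)$-TSP.*

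**Proof:** We construct a digraph $H'$. Regard every vertex as having an *in-side* and an *out-side*. An arc uses the out-side of its tail and the in-side of its head.

Represent a cell by three vertices $a,o,b$ and the four arcs $a\leftrightarrow o\leftrightarrow b$. Its *ports* are the four sides of $a$ and $b$. The in-side of $a$ and the out-side of $b$ are negative, and the other two are positive. Ports take values as in Section 3. Associate the value 1 of the cell with the path $(a,o,b)$, and the value 0 with $(b,o,a)$. In both cases the ports left unused by the path are those of value 0.

Orient $K$ so that every triple has in-degree 1 or 2. To do so, join a new vertex to all the triples and follow an Euler tour. Consider an edge of $K$ directed from $T$ to $T'$. It comes from a link between a cell $c$ of $T$ and a cell $c'$ of $T'$. Using the ports that have the sign of this link, give the in-port of $c$ to $T$ and the out-port of $c'$ to $T'$. Give the out-port of $c$ and the in-port of $c'$ to the link, and join them by an arc. Now every port belongs to one equation, and every triple has both an in-port and an out-port.

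For each triple create two vertices $h,h'$ with arcs $h\leftrightarrow h'$. Add arcs from each out-port of the triple to each of its in-ports and to $h$, and from $h$ to each of its in-ports. This completes $H'$, which has $n=3g+2t=\frac{13}3g$ vertices.

We first show that

$$\pi(H')\ge\frac t2+\frac{\mu(\Phi)}2. \tag{9}$$

A minimum path cover leaves exactly $2\pi(H')$ sides unused. Call an arc *external* if it is not inside a cell. Given a value for a cell, call a port *wrong* if it has value 1 and is used by an external arc of the cover, or has value 0 and is not used by one.

Each cell can be given a value for which its number of wrong ports is at most its number of unused sides. To see this, let $d\le2$ be the number of unused sides of $o$. Let $z\in\{0,1\}^4$ indicate the ports not used by arcs inside the cell, with the positive ports listed first. Except at unused ports, $z$ also indicates use by an external arc. So it suffices that $z$ be within distance $d$ of $1100$ or $0011$. For $d=0$ this holds because the cover contains $(a,o,b)$ or $(b,o,a)$. For $d=1$ it holds because $z$ has three ones. For $d=2$ it holds for every $z$.

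Fix these values. A violated link has a wrong port. In every triple, $h'$ has an unused side, since the cover contains no 2-cycle. Suppose that this is the only unused side of $h$ and $h'$. Then exactly one arc of the cover joins $h$ to a port, so an odd number of the triple's ports are used by external arcs. If none of the three ports is wrong, an odd number of them have value 0, and the triple is satisfied.

Thus a violated triple has a wrong port or a second unused side in $\{h,h'\}$. Counting unused sides gives $2\pi(H')\ge t+\mu(\Phi)$, which is (9).

Next suppose that $I$ is a yes-instance and that the conclusion of Lemma 3 holds. Assign values to the cells as in the second part of Lemma 4. Select the corresponding path in every cell, and every link arc whose ports have value 0.

A satisfied triple has one or three ports of value 0. If it has three, select an arc from one of its out-ports to one of its in-ports. In either case one port of value 0 remains. Extend the path at this port through $h$ to $h'$, in the appropriate direction. This leaves one unused side. In a violated triple select only the arc $(h,h')$, which leaves at most four unused sides.

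At most $t+3\eta t$ sides are unused, so at most $t/2+\eta g$ components are paths. No cycle passes through a vertex $h$, and each triple contains at most one selected arc between its ports. The cycles therefore correspond to vertex-disjoint cycles of $K$. Opening them gives $\pi(H')\le t/2+2\eta g$.

Recall that $t/2=g/3$. By (1), (9) and Lemmas 2 and 3, with probability at least $0.9$ the bounds (8) hold with $\kappa'=\kappa(H')-g/3$ in place of $\kappa(H)$. Under the three weightings used in the proof of Theorem 1, the optimal values are

$$\tfrac{25}3g-\kappa',\qquad4g-\kappa',\qquad\tfrac{14}3g+\kappa'.$$

The two bounds in (8) differ by $0.07082g$, whereas each of

$$\frac1{118}\cdot\frac{25}3,\qquad\frac1{57}\cdot4,\qquad\frac1{66}\left(\frac{14}3+0.00002\right)$$

is less than $0.0708$. An algorithm with any of the stated guarantees would therefore distinguish yes-instances from no-instances, as in the proof of Theorem 1. ∎
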